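# Data distribution tailoring at near-optimal cost for any number of groups and sources

Claude

*Autonomous unpublished manuscript*

**Abstract** In data distribution tailoring (DT), a buyer samples tuples from $n$ priced sources until each of $m$ groups reaches a required count. Chang et al. estimated the asymptotic cost of their RatioColl algorithm for two groups, two equally priced sources and one ratio of counts. We treat every duplicate-free instance. If all counts are at least $k$, one batch purchase followed by RatioColl costs at most $1+O(\sqrt{\Lambda/k}+\Lambda/k)$ times the optimum, where $\Lambda=2+\ln\min\{m,n,k\ln(en)\}$ and the implied constant is absolute. Counts that grow faster than $\ln\ln n$ therefore give asymptotic optimality for any number of groups, whereas the standard linear programming analysis needs counts much larger than $\ln m$. The guarantee holds against a hindsight benchmark, and we prove that its order cannot be improved against that benchmark once $k$ exceeds a constant multiple of $\Lambda$. For fixed sources, we also determine and attain the optimal cost up to an additive constant. With unknown distributions, we attain it up to a logarithmic term.

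## 1 Introduction

A data set meant for training or auditing a model must often contain a minimum number of records from each of many groups. Providers differ in price and in the populations they reach, and the group of a record may be known only after it is bought. A purchase aimed at one group also yields records of other groups. A cheap plan has to exploit this side effect while allowing for groups that turn out to be unlucky.

**Example 1** An auditor needs 2,000 records from each of 500 intersectional subgroups and can buy from twelve vendors. A purchase that meets the counts only in expectation can leave many subgroups short. A safety margin large enough for all 500 can be wasteful, since some shortfalls are cheap to repair afterwards. The auditor must decide how much margin each subgroup deserves.

Nargesian et al. [2] introduced this problem, and Chang et al. [1] proposed the RatioColl algorithm for it. The optimal policy solves a dynamic program whose size is exponential in the number of groups. The general cost bound for RatioColl can exceed the optimum by a factor close to $m$. The sharp estimate, Theorem 2 of [1], concerns two groups and two unit-cost sources, with counts in a prescribed ratio.

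For general instances with counts at least $k$, the standard approach is to solve a linear program (LP) for the expected counts and inflate its solution using a Chernoff bound, as in randomized rounding [3]. This gives the ratio $1+O(\sqrt{\ln(2m)/k}+\ln(2m)/k)$. No comparison with the LP value can remove the dependence on $m$ (§ 3.3). We use a stronger benchmark instead.

**Summary of Results** Let $F$ be the optimal expected cost with known distributions, and let $Q$ be the total count. Table 1 lists the bounds.

- Our main result is that BatchColl has ratio $1+O(\sqrt{\Lambda/k}+\Lambda/k)$ on every instance. For a bounded number of sources this is $1+O(1/\sqrt k)$, uniformly in the groups, probabilities and costs. (§ 3.2)
- We prove a matching lower bound, for all policies, on the gap to our benchmark. (§ 3.3)
- For fixed sources, PlanColl costs $F+O(1)$ for all counts, and $F$ has an explicit expansion with bounded error. This extends and corrects Theorem 2 of [1]. (§ 3.4, § 3.5)
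- With unknown distributions, PlanUCB costs $F+O(\log Q)$ on every instance. This order is optimal. (§ 4)

**Table 1** Comparison of guarantees

| Scenario | Algorithm | Instances | Bound |
|---|---|---|---|
| Known | RatioColl [1] | $n=m=2$, equal costs, one count ratio | See § 3.5 |
| Known | Inflated LP | All | Ratio $\to1$ if $k\gg\ln m$ |
| Known | BatchColl | All | Ratio $\to1$ if $k\gg1+\ln\ln(en)$ (Theorem 1) |
| Known | PlanColl | Any fixed sources | $F+O(1)$ (Theorem 3) |
| Unknown | EpsilonGreedy [1] | Equal costs, frozen counts | Surrogate regret $O(t^{2/3}\log^{1/3}t)$ |
| Unknown | PlanUCB | Any fixed sources | $F+O(\log Q)$ (Theorem 4) |

## 2 Problem definition

### 2.1 Data sources, groups and costs

There are sources $D_1,\dots,D_n$ and disjoint groups $G_1,\dots,G_m$. A query to $D_i$ costs $C_i>0$. It returns a tuple of $G_j$ with probability $P_{ij}$, independently of the past. As in the default model of [1], duplicates are ignored.

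We list only groups with a positive required count, so each row of $P$ sums to at most one. Every group occurs in some source. The *price* of $G_j$ is $a_j=\min_i C_i/P_{ij}$, and we put $A=\sum_j a_j$.

### 2.2 Query model

The required counts are $\mathcal Q=(Q_1,\dots,Q_m)$, with $Q=\sum_jQ_j$ and $k=\min_jQ_j\ge1$. During a run, $q\in\mathbb Z_{\ge0}^m$ is the vector of counts still missing, and $|q|=\sum_jq_j$.

**Definition 1** (DT problem) A policy selects sources one at a time, using past outcomes and possibly randomness, until $q=0$. Its *cost* is the expected total price of its queries. The least cost of a policy that knows $P$ is $F(\mathcal Q)$.

### 2.3 Benchmarks

For $w\in\mathbb R^m_{\ge0}$, LP duality gives

$$L(w):=\min\{C\cdot x: x\ge0,\ P^\top x\ge w\}=\max_{y\in Y}\,y\cdot w,\qquad Y=\{y\ge0:Py\le C\}. \tag{1}$$

Every $y\in Y$ has $y_j\le a_j$, and $a_je_j\in Y$. Hence $L$ is monotone, subadditive and $A$-Lipschitz in the maximum norm, and

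$$\max_j a_jw_j\le L(w)\le\sum_ja_jw_j.$$

Let $X^q$ have independent coordinates, where $X^q_j$ is a sum of $q_j$ independent exponential variables of mean one. Thus $X^q_j$ has the law $\mathrm{Gamma}(q_j)$. The *hindsight benchmark* is

$$H(q)=\mathbb E\,L(X^q).$$

To interpret it, let the tuples of each group arrive as a Poisson process in the effort spent on that group. Then $X^q_j$ is the effort that $G_j$ needs, and $H$ is the cost to a buyer who knows these efforts in advance.

We will use two elementary facts. For $X\sim\mathrm{Gamma}(r)$ and $|\lambda|<1$,

$$\ln\mathbb E\,e^{\lambda(X-r)}=r(-\ln(1-\lambda)-\lambda)\le\frac{r\lambda^2}{2(1-|\lambda|)}. \tag{2}$$

For $s,b>0$ and $\ell\ge0$,

$$\inf_{0<\lambda<1/b}\left(\frac{\ell}{\lambda}+\frac{s\lambda}{2(1-b\lambda)}\right)=\sqrt{2s\ell}+b\ell. \tag{3}$$

## 3 Known distribution model

We first show that $H$ bounds every policy from below (§ 3.1). We then approach it multiplicatively on all instances (§ 3.2, § 3.3) and additively for fixed sources (§ 3.4, § 3.5).

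### 3.1 A cost identity

For each $w$, take the first optimal vertex of $Y$ in a fixed order, and set to zero its coordinates with $w_j=0$. The result $y(w)$ is still dual optimal. Define

$$\gamma_i(q)=\mathbb E\Big[C_i-\sum_jP_{ij}\,y_j(X^q)\Big].$$

The expression in brackets always lies in $[0,C_i]$.

**Lemma 1** *Suppose a policy stops almost surely, and that its $t$-th query goes to $D_{i_t}$ when the missing counts are $q^t$. Then its cost is*

$$H(\mathcal Q)+\mathbb E\sum_t\gamma_{i_t}(q^t).$$

*In particular, $F(\mathcal Q)\ge H(\mathcal Q)$.*

*Proof* Let $q_j\ge1$, and write $X^q=X^{q-e_j}+Ee_j$ with $E$ an independent exponential variable. Condition on $X^{q-e_j}$ and put $f(s)=L(X^{q-e_j}+se_j)$. An optimal dual solution is a subgradient of $L$, so $f'(s)=y_j(X^{q-e_j}+se_j)$ for almost every $s$. Integration by parts gives $\mathbb Ef(E)-f(0)=\mathbb Ef'(E)$. Therefore

$$H(q)-H(q-e_j)=\mathbb E\,y_j(X^q).$$

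If $q_j=0$, then $y_j(X^q)=0$. It follows that a query to $D_i$ lowers $H$ by exactly $C_i-\gamma_i(q)$ in expectation.

Sum over the first $M$ queries and let $M\to\infty$. The two sums converge monotonically, and the remaining value of $H$ tends to zero boundedly. A policy that does not stop almost surely has infinite cost. ∎

### 3.2 BatchColl: new solution

#### 3.2.1 The algorithm

RatioColl always queries a source that attains the price $a_j$ of some unfinished group. Each such query lowers $\sum_ja_jq_j$ in expectation by at least its own cost. Started from $q$, RatioColl therefore costs at most $\sum_ja_jq_j$, as in Eq. 4 of [1].

We precede it with one batch, chosen to minimize the resulting bound. Write $X=X^{\mathcal Q}$ and

$$\varphi_j(w)=\mathbb E(X_j-w)^+,\qquad B(x)=C\cdot x+\sum_ja_j\,\varphi_j\big((P^\top x)_j\big).$$

**Algorithm 1** BatchColl

> **Require:** $P$, $C$, $\mathcal Q$.
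> 1. Find $x\ge0$ minimizing $B(x)$.
> 2. Independently for each $i$, buy a $\mathrm{Poisson}(x_i)$ number of tuples from $D_i$.
> 3. Run RatioColl on the counts still missing.

The batch contains $\mathrm{Poisson}(w_j)$ tuples of $G_j$, where $w=P^\top x$. Viewing $X_j$ as the $Q_j$-th arrival time of a unit-rate Poisson process shows that

$$\mathbb E\big(Q_j-\mathrm{Poisson}(w_j)\big)^+=\varphi_j(w_j).$$

Thus BatchColl costs at most $B^*=\min_{x\ge0}B(x)$.

The function $B$ is convex, and its value and gradient take $O(nm+Q)$ operations to evaluate. A minimizer satisfies $C_ix_i\le B(0)$, and $B^*\ge H(\mathcal Q)\ge B(0)/m$. The ellipsoid method therefore finds $x$ with $B(x)\le(1+\eta)B^*$ in time polynomial in the input size, $Q$ and $\log(1/\eta)$. Every policy needs at least $Q$ steps. We state the guarantee for an exact minimizer; an approximate one multiplies it by $1+\eta$.

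#### 3.2.2 Upper bound for BatchColl

Put

$$\omega(\ell)=1+\sqrt{2\ell/k}+\ell/k,\qquad \Lambda=2+\ln\min\{m,\ n,\ k\ln(en)\}.$$

**Theorem 1** *On every DT instance, BatchColl costs at most*

$$\omega(1)\,\omega(\Lambda)\,H(\mathcal Q)\ \le\ \Big(1+O\big(\sqrt{\Lambda/k}+\Lambda/k\big)\Big)F(\mathcal Q),$$

*where the implied constant is absolute.*

The proof uses three lemmas. Lemma 2 collects tail estimates. Lemma 3 gives the doubly logarithmic dependence on $n$, and Lemma 4 covers the case of few sources or few groups.

Define

$$S_j(w)=\Pr[X_j>w],\qquad T_j(p)=\mathbb E[X_j\mid S_j(X_j)\le p],\qquad \Delta_j(\ell)=\sqrt{2Q_j\ell}+\ell.$$

So $T_j(p)$ is the mean of the top $p$-fraction of the law of $X_j$. We have $T_j(p)\ge Q_j$ and $\Delta_j(\ell)\le(\omega(\ell)-1)Q_j$.

**Lemma 2** *Let $\ell\ge0$, and let $X'_j$ be an independent copy of $X_j$.*

*(a) For $0<p\le1$, we have $T_j(p)\le T_j(\min\{1,e^\ell p\})+\Delta_j(\ell)$.*

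*(b) For $w\ge Q_j$, we have $\varphi_j(w+\Delta_j(\ell))\le e^{1-\ell}\varphi_j(w)$.*

*(c) For $t\ge0$, we have $\mathbb E(X_j-\max\{X_j',t\})^+\le2\sqrt{Q_j}\,S_j(t)$.*

*Proof* We drop the index $j$ and write $r=Q_j$. If an event $\mathcal E$ has probability at least $e^{-\ell}$, then Jensen's inequality and (2) give, for $0<\lambda<1$,

$$\lambda\,\mathbb E[X-r\mid\mathcal E]\le\ell+\frac{r\lambda^2}{2(1-\lambda)}.$$

By (3), $\mathbb E[X\mid\mathcal E]\le r+\Delta(\ell)$. Consequently

$$T(e^{-\ell})\le r+\Delta(\ell),\qquad S(r+\Delta(\ell))\le e^{-\ell}.$$

The density of $X$ is log-concave, so $-\ln S$ is convex and increasing, and its inverse $g$ is concave. The variable $-\ln S(X)$ is exponential with mean one. Jensen's inequality then gives $S(r)\ge1/e$.

(a) By memorylessness, $T(e^{-s})=\mathbb E\,g(s+E)$ with $E$ exponential. This is concave and increasing in $s\ge0$. Its increment over an interval of length at most $\ell$ is therefore at most $T(e^{-\ell})-T(1)\le\Delta(\ell)$.

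(b) For $u\ge r$, log-concavity gives

$$\frac{S(u+\Delta(\ell))}{S(u)}\le \frac{S(r+\Delta(\ell))}{S(r)}\le e^{1-\ell}.$$

Integrate over $u\ge w$, using $\varphi(w)=\int_w^\infty S$.

(c) The ratio $\varphi/S$ is nonincreasing by log-concavity, and $\varphi(r)=\frac12\mathbb E|X-r|\le\sqrt r/2$. For $t\ge r$, the left side is thus at most $\varphi(t)\le(e/2)\sqrt r\,S(t)$. For $t<r$, it is at most $\mathbb E(X-X')^+\le\sqrt{r/2}$, while $S(t)\ge1/e$. Since $e/\sqrt2<2$, the claim follows. ∎

The next proof turns the optimality conditions for $B$ into a random dual solution of (1). This solution concentrates its weight on the groups with unusually large $X_j$.

**Lemma 3** *With $\ell=\ln(k\ln(en))$, we have $B^*\le\omega(1)\,\omega(\ell)\,H(\mathcal Q)$.*

*Proof* Let $x$ minimize $B$. Put $w=P^\top x$, $p_j=S_j(w_j)$ and $y_j=a_jp_j$. Since $\varphi_j'=-S_j$, optimality says that $(Py)_i\le C_i$, with equality when $x_i>0$. Hence $y\in Y$ and $C\cdot x=y\cdot w$. Also $\varphi_j(w_j)=p_j(T_j(p_j)-w_j)$, so

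$$B^*=\sum_jy_jT_j(p_j). \tag{4}$$

Let $\theta=e^{-\ell}$ and $p'_j=\min\{1,p_j/\theta\}$. Define independent variables

$$Z_j=\frac{y_j}{p_j'}\,\mathbf 1[S_j(X_j)\le p'_j].$$

Then $\mathbb EZ_j=y_j$ and $\mathbb E[Z_jX_j]=y_jT_j(p'_j)$. If $p'_j=1$, then $Z_j$ is constant. Otherwise $Z_j\in\{0,\theta a_j\}$.

Put $W_i=(PZ)_i/C_i$ and $\rho=\max_iW_i$. Because $P_{ij}a_j\le C_i$, each $W_i$ is a nonnegative constant plus a sum of independent variables in $[0,\theta]$. Its mean is at most one. For $0<\lambda<1/\theta$, the usual Chernoff estimate gives

$$\ln\mathbb E\,e^{\lambda(W_i-1)}\le\frac{e^{\lambda\theta}-1-\lambda\theta}{\theta}\le\frac{\theta\lambda^2}{2(1-\theta\lambda)}.$$

Now $e^{\lambda(\mathbb E\rho-1)}\le\sum_i\mathbb E\,e^{\lambda(W_i-1)}$, so (3) yields

$$\mathbb E\rho+\theta\le1+\sqrt{2\theta\ln n}+\theta\ln(en)\le\omega(1). \tag{5}$$

Either $Z=0$ or $Z/\rho\in Y$. Let $\rho_j$ be the value of $\rho$ after $X_j$ is replaced by an independent copy. Then $\rho_j$ has the law of $\rho$, is independent of $X_j$, and satisfies $\rho\le\rho_j+\theta$. By (1),

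$$L(X)\ge\sum_j\frac{Z_jX_j}{\rho_j+\theta}.$$

Taking expectations, and using independence and Jensen's inequality, we get

$$H(\mathcal Q)\ge\frac{\sum_jy_jT_j(p'_j)}{\mathbb E\rho+\theta}. \tag{6}$$

Finally, Lemma 2(a) gives $T_j(p_j)\le T_j(p_j')+\Delta_j(\ell)\le\omega(\ell)T_j(p'_j)$. Combine this with (4), (5) and (6). ∎

**Lemma 4** *With $\nu=\min\{m,n\}$ and $\ell=2+\ln\nu$, we have $B^*\le\omega(1)\,\omega(\ell)\,H(\mathcal Q)$.*

*Proof* The feasible regions of the primal LPs in (1) share one constraint matrix, so their edges have finitely many directions. Multiplying each $C_i$ by a number in $[1,1+\eta]$ changes $B^*$ and $H$ by a factor of at most $1+\eta$. We may therefore assume that $C$ is orthogonal to none of these directions. Each primal LP then has a unique solution $x(w)$.

Let $X'$ be an independent copy of $X$, and put $w'=P^\top x(X')$. Let $X'^{(j)}$ be $X'$ with coordinate $j$ set to zero, and put $t_j=(P^\top x(X'^{(j)}))_j$. The variable $t_j$ is independent of $(X_j,X'_j)$. We need two observations.

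First, $w'_j\ge\max\{X'_j,t_j\}$. Feasibility gives $w'_j\ge X'_j$. If $X'_j\le t_j$, then $x(X'^{(j)})$ is feasible, hence optimal, for $X'$, and so $w'_j=t_j$.

Second, at most $\nu$ indices satisfy $X'_j>t_j$. Take a vertex $y$ of $Y$ that is optimal for $X'$. It has at most $\nu$ nonzero coordinates. If $y_j=0$, then $L(X'^{(j)})\ge y\cdot X'=L(X')$. Uniqueness gives $x(X'^{(j)})=x(X')$, and so $t_j\ge X'_j$.

Let $\bar x=\mathbb E\,x(X')$ and $\bar w=P^\top\bar x$. Then $C\cdot\bar x=H(\mathcal Q)$ and $\bar w_j\ge Q_j$. Convexity of $\varphi_j$, the first observation and Lemma 2(c) give

$$\varphi_j(\bar w_j)\le\mathbb E(X_j-w'_j)^+\le2\sqrt{Q_j}\,\Pr[X'_j>t_j].$$

Since $a_jQ_j\le H(\mathcal Q)$, the second observation gives

$$\sum_ja_j\varphi_j(\bar w_j)\le\frac{2\nu H(\mathcal Q)}{\sqrt k}.$$

We have $\omega(\ell)\bar w_j\ge\bar w_j+\Delta_j(\ell)$. By Lemma 2(b),

$$B^*\le B(\omega(\ell)\bar x)\le\Big(\omega(\ell)+\frac{2}{e\sqrt k}\Big)H(\mathcal Q)\le\omega(1)\,\omega(\ell)\,H(\mathcal Q).\qquad∎$$

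*Proof of Theorem 1* BatchColl costs at most $B^*$. Apply the better of Lemmas 3 and 4, and then Lemma 1. ∎

### 3.3 Tightness of the bound

The order $\sqrt{\Lambda/k}$ in Theorem 1 is the true worst-case gap between the optimal policy and hindsight.

**Theorem 2** *There are absolute constants $c_0,c_1>0$ with the following property. If $m,n\ge2$ and $k\ge c_1\Lambda$, then some instance with at most $m$ groups, at most $n$ unit-cost sources and all counts equal to $k$ satisfies*

$$F(\mathcal Q)\ge\big(1+c_0\sqrt{\Lambda/k}\big)H(\mathcal Q).$$

The sources in this instance differ only slightly. A buyer with hindsight can use the differences over the whole run to cancel all fluctuations. A policy cannot cancel those that occur near the end. We first estimate these fluctuations.

**Lemma 5** *For integers $\mu\ge2$ and $r\ge1$, the expected maximum of $\mu$ independent $\mathrm{Gamma}(r)$ variables is at least $r+\frac1{14}\sqrt{r\ln\mu}$.*

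*Proof* Let $X$ be one of the variables, let $f$ be its density, and put $z=\sqrt{\ln\mu}$. Stirling's bound gives $f(r)\ge1/(e\sqrt r)$. From $(xf(x))'=(r-x)f(x)$ we get $\mathbb E(X-r)^+=rf(r)$. By Jensen's inequality, the expected maximum of two copies is at least $r+\sqrt r/e$. This settles the case $z\le5$.

Let $z>5$. For $u\ge0$, we have $(\ln f)'(r+u)\ge-(u+1)/r$. Integrating $f$ over $[r+z\sqrt r,\ r+(z+1)\sqrt r]$ gives

$$\Pr[X\ge r+z\sqrt r]\ge e^{-1-(z+1)^2/2-(z+1)}\ge e^{-z^2}=1/\mu.$$

Among the first $\mu-1$ variables, select one that reaches $r+z\sqrt r$. If there is none, select the last variable. The first case has probability at least $1-(1-1/\mu)^{\mu-1}\ge1/2$. The selected value thus has mean at least $r+z\sqrt r/2$. ∎

For one uniform source and $m\ge2$ equal counts, Lemmas 1 and 5 give $F\ge(1+\frac1{14}\sqrt{\ln m/k})L(\mathcal Q)$. This is why Theorem 1 cannot be proved against the LP value.

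*Proof of Theorem 2* We use $\mu$ groups, where

$$\mu=\min\big\{m,\ n,\ \max\{\lfloor\log_2n\rfloor,\lfloor k^{1/4}\rfloor\}\big\}.$$

For large $c_1$, we have $\mu\ge2$ and $\ln\mu\le\Lambda$. Also $\Lambda\le13\ln\mu$. This is clear if $\mu\in\{m,n\}$, and otherwise it follows from $k\ln(en)\le(2\mu)^5\le\mu^{10}$.

*The instance.* Put

$$v=40\sqrt{\ln\mu/k},\qquad s=\lceil v\mu\rceil,\qquad\beta=v\mu/s.$$

For large $c_1$, we have $v\le1/100$. Then $s\le\mu/2$ and $2v\le\beta\le1$. For each $s$-element set $I$ of groups, create a unit-cost source with

$$P_{Ij}=\frac{1-\beta\,\mathbf 1[j\in I]}{(1-v)\mu}.$$

Each row sums to one, and each price is $(1-v)\mu$. If $\mu\le\log_2n$, there are at most $2^\mu\le n$ sources. Otherwise $\mu\le k^{1/4}$, so $s=1$ for large $c_1$, and there are $\mu\le n$ sources.

*Upper bound on $H$.* The convex hull of the rows consists of the vectors $(\mathbf 1-z)/((1-v)\mu)$ with $z\in[0,\beta]^\mu$ and $\sum_jz_j=v\mu$. Suppose that $w$ has average $\bar w>0$ and that $|w_j-\bar w|\le v\bar w$ for all $j$. The numbers $z_j=1-(1-v)w_j/\bar w$ lie in $[0,2v]$ and sum to $v\mu$. So $w/(\mu\bar w)$ lies in the hull, and $L(w)\le\sum_jw_j$.

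This applies to the vector $\hat X$ obtained by clipping each $X_j$ to $[k-vk/4,\ k+vk/4]$. By subadditivity,

$$L(X)\le\sum_j\hat X_j+\mu\sum_j(X_j-\hat X_j)^+\le\sum_jX_j+\mu\sum_j|X_j-\hat X_j|.$$

Using $u^+\le e^{\lambda u}/\lambda$ and (2) with $\lambda=v/8$, we obtain

$$\mathbb E|X_j-\hat X_j|=\mathbb E\big(|X_j-k|-vk/4\big)^+\le\frac{16}{v}e^{-kv^2/64}=\frac{16}{v}\mu^{-25}.$$

Hence $H(\mathcal Q)\le\mu k+2^{-19}/v\le2\mu k$.

*Lower bound on $F$.* Let $r=\lceil\ln\mu/(40v)^2\rceil$, so that $1\le r\le k$. After $\mu(k-r)$ queries, any policy still has $|q|\ge\mu r$. By Lemma 1, its remaining cost is at least

$$H(q)\ge(1-v)\mu\,\mathbb E\max_jX_j^q.$$

For fixed $u>0$, the sequence $h(b)=\Pr[\mathrm{Poisson}(u)\ge b]$ is log-concave and nonincreasing. Therefore

$$\Pr[\max_jX^q_j\le u]=\prod_jh(q_j)\le h(r)^\mu.$$

So $\max_jX^q_j$ stochastically dominates the maximum in Lemma 5. It follows that

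$$F(\mathcal Q)\ge\mu k-\mu vr+\frac{\mu\sqrt{r\ln\mu}}{20}\ge\mu k+\mu\Big(\frac{\ln\mu}{1600v}-v\Big)\ge\mu k+\frac{\mu\ln\mu}{3200v}.$$

Thus $F-H\ge\mu\ln\mu/(6400v)$. Dividing by $H\le2\mu k$ gives $F/H-1\ge\sqrt{\ln\mu/k}/512000$. The theorem follows from $\ln\mu\ge\Lambda/13$. ∎

### 3.4 Asymptotic result

We now fix $P$ and $C$ and let the counts vary. Constants in the rest of § 3 and in § 4 may depend on $P$ and $C$.

**Algorithm 2** PlanColl

> **Require:** $P$, $C$, $\mathcal Q$.
>
> While $q\neq0$:
> 1. Find any optimal primal solution $x$ for $L(q)$.
> 2. Query a source with the largest $x_i$, and update $q$.

**Theorem 3** *Fix any sources and costs.*

*(a) There is a constant $K$ such that, for every $\mathcal Q$, PlanColl costs at most $H(\mathcal Q)+K\le F(\mathcal Q)+K$.*

*(b) Fix $b\in\mathbb R^m_{>0}$, and let $Q_j=Nb_j+O(1)$ as $N\to\infty$. Let $Y_b$ be the set of optimal dual solutions for $L(b)$, and let $\xi_1,\dots,\xi_m$ be independent standard normal variables. Then*

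$$F(\mathcal Q)=N\,L(b)+\sigma(b)\sqrt N+O(1),\qquad\sigma(b)=\mathbb E\max_{y\in Y_b}\sum_jy_j\sqrt{b_j}\,\xi_j.$$

*Moreover, $\sigma(b)=0$ exactly when $Y_b$ is a single point.*

No uniqueness or nondegeneracy is assumed. We prove (a) through a criterion that also tolerates errors in the LP, as § 4 will require. For $x\ge0$, put

$$\operatorname{res}(x,w)=\max\Big\{0,\ C\cdot x-L(w),\ \max_j\,(w-P^\top x)_j\Big\}.$$

Hoffman's theorem [4] states that the distance from a point to a nonempty polyhedron $\{x:Mx\le d\}$ is at most its largest constraint violation times a constant depending only on $M$. Hence there is $\kappa\ge1$ such that, for all $x,w\ge0$, some optimal solution for $L(w)$ lies within $\kappa\operatorname{res}(x,w)$ of $x$ in the maximum norm.

**Definition 2** A query to $D_i$ at $q\ne0$ is *productive* if $P_{ij}>0$ for some $j$ with $q_j>0$. It is *$\alpha$-safe* if some $x\ge0$ satisfies

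$$x_i\ge\max\{\alpha|q|^{3/4},\ 2\kappa\operatorname{res}(x,q)\}.$$

Let $p_{\min}$ be the least positive entry of $P$. A productive query lowers $|q|$ with probability at least $p_{\min}$. At each value of $|q|$, a policy therefore makes at most $1/p_{\min}$ productive queries in expectation.

**Lemma 6** *For every $\alpha>0$ there is a constant $K_\alpha$, independent of $\mathcal Q$, with the following property. If a policy makes $U<\infty$ queries that are not $\alpha$-safe in expectation, then it costs at most $H(\mathcal Q)+K_\alpha+U\max_iC_i$.*

*Proof* Let $x$ witness that a query to $D_i$ is safe at $q$. The function $\operatorname{res}(x,\cdot)$ is $(1+A)$-Lipschitz. Put $c=\alpha/(2\kappa(1+A))$. If $w\ge0$ and $\|w-q\|_\infty<c|q|^{3/4}$, then $\kappa\operatorname{res}(x,w)<x_i$. Some optimal solution for $L(w)$ then uses $D_i$.

Taking $w=q$ shows that the query is productive, since an optimal solution never uses a source that serves no unfinished group. In particular, the policy stops almost surely.

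Taking $w=X^q$ and using complementary slackness gives

$$\gamma_i(q)\le C_i\Pr\big[\|X^q-q\|_\infty\ge c|q|^{3/4}\big]\le2mC_i\exp\big(\tfrac14-\tfrac c2|q|^{1/4}\big).$$

The last step uses (2) with $\lambda=\pm1/(2\sqrt{|q|})$. The bound is summable over $|q|=1,2,\dots$, and each value accounts for at most $1/p_{\min}$ safe queries in expectation. Safe queries thus contribute a constant to the sum in Lemma 1. Every other query contributes at most $\max_iC_i$. ∎

*Proof of Theorem 3* (a) The solution $x$ has zero residual. Summing its constraints gives $\sum_ix_i\ge|q|$. Every query is therefore $(1/n)$-safe, and Lemma 6 applies with $U=0$.

(b) By (a) and Lemma 1, it suffices to expand $H$. We use the mean central limit theorem [5]: the standardized sum of $r$ i.i.d. variables is within Wasserstein-1 distance $\beta_3/\sqrt r$ of the standard normal law, where $\beta_3$ is the standardized third absolute moment. We can thus couple the coordinates so that $\mathbb E|X_j-Q_j-\sqrt{Q_j}\,\xi_j|=O(1)$.

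Extend $L$ to $\mathbb R^m$ by the dual formula in (1), and put $\zeta_j=\sqrt{b_j}\,\xi_j$. Since $L$ is Lipschitz,

$$H(\mathcal Q)=\mathbb E\,L(Nb+\sqrt N\zeta)+O(1).$$

There is $\eta>0$ such that every vertex of $Y$ outside $Y_b$ has $y\cdot b\le L(b)-\eta$. Whenever $\|\zeta\|_\infty\le\eta\sqrt N/(2A)$, we therefore have

$$L(Nb+\sqrt N\zeta)=NL(b)+\sqrt N\max_{y\in Y_b}y\cdot\zeta.$$

In all cases the two sides differ by at most $2A\sqrt N\|\zeta\|_\infty$. The exceptional event contributes $o(1)$ by the Gaussian tail bound, which proves the expansion.

If $Y_b$ is one point, then $\sigma(b)$ is the mean of a centered variable. If it contains $y\ne y'$, then $\sigma(b)\ge\frac12\mathbb E|(y-y')\cdot\zeta|>0$. ∎

### 3.5 The binary equi-cost estimate revisited

Theorem 2 of [1] considers unit-cost sources with rows $(p_1,1-p_1)$ and $(1-p_2,p_2)$, where $p_1+p_2>1$ and $Q_1:Q_2=p_1:p_2$. It states that

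$$\sqrt Q\,(F-Q)\to\frac{p_1+p_2}{\sqrt{2\pi p_1p_2}}.$$

The argument is a reduction to the single-source problem of Brown and Ross [6]. Switching between two distinct sources changes the answer.

**Proposition 1** *In this setting, both RatioColl and the optimal policy cost $Q+O(1)$.*

*Proof* By symmetry, consider a step at which RatioColl picks $D_1$, so that $q_1/p_1\ge q_2/p_2$. Let $x$ be optimal for $L(q)$. Then $x_2\le q_2/p_2$. Otherwise, moving a little weight from $D_2$ to $D_1$ would leave both constraints slack at the same cost. Hence

$$p_1x_1\ge q_1-(1-p_2)\frac{q_2}{p_2}\ge\frac{p_1+p_2-1}{p_1}\,q_1\ge\frac{p_1+p_2-1}{p_1+p_2}\,|q|.$$

Every query is thus $\alpha$-safe for a fixed $\alpha$, and RatioColl costs $H(\mathcal Q)+O(1)$.

For $b=(p_1,p_2)$, the vector $x=(p_2,p_1)$ meets both constraints exactly and is optimal. Both of its coordinates are positive and the rows are linearly independent, so $Y_b=\{(1,1)\}$. Theorem 3(b) completes the proof. ∎

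If the factor $\sqrt Q$ in [1] is read as $1/\sqrt Q$, the limit is therefore zero. As printed, the limit is infinite when $p_1,p_2<1$, because the last missing tuple alone takes at least $1/\max\{p_1,p_2\}>1$ queries in expectation.

The constant in [1] belongs to the excluded case $p_1+p_2=1$. There $Y_b$ is the segment from $(1/p_1,0)$ to $(0,1/p_2)$, and Theorem 3 gives $F=Q+\sqrt{Q/(2\pi p_1p_2)}+O(1)$.

## 4 Unknown distribution model

The policy now knows $C$ and $\mathcal Q$ but not $P$. Theorem 3 of [1] bounds the regret of EpsilonGreedy for a surrogate reward, with equal costs and the counts held fixed. We bound the money spent beyond $F(\mathcal Q)$, with neither restriction.

### 4.1 Proposed PlanUCB algorithm

Before round $t$, let $N_i$ be the number of queries made to $D_i$, and let $\hat P_{ij}$ be the observed frequencies. Put $r_i=\min\{1,\sqrt{2\ln t/N_i}\}$. If $N_i=0$, put $r_i=1$ and $\hat P_{ij}=0$.

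**Algorithm 3** PlanUCB

> **Require:** $C$, $\mathcal Q$.
>
> While $q\ne0$:
> 1. Let $x$ solve the primal LP in (1) for $q$, with $P_{ij}$ replaced by $\tilde P_{ij}=\hat P_{ij}+r_i$.
> 2. Put $u_i=\max\{r_i,|q|^{-1/4}\}$.
> 3. Query a source with the largest $x_iu_i$, and update $q$ and the estimates.

### 4.2 Analysis of PlanUCB

**Theorem 4** *For any fixed sources and costs, PlanUCB costs at most $F(\mathcal Q)+O(\log Q)$, uniformly over all $\mathcal Q$ with $Q\ge2$. There are two fixed sets of sources such that every policy that does not know $P$ costs $F(\mathcal Q)+\Omega(\log Q)$ on at least one of them.*

*Proof* Call a round *clean* if $|\hat P_{ij}-P_{ij}|\le r_i$ for all $i,j$. By Hoeffding's inequality and a union bound over $i$, $j$ and $N_i$, round $t$ is played and not clean with probability at most $2nm/t^3$. The expected number of such rounds is at most $3nm$.

Consider a clean round in which $D_i$ is chosen. We have $P_{lj}\le\tilde P_{lj}\le P_{lj}+2r_l$ for all $l,j$. Hence $C\cdot x\le L(q)$ and

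$$\operatorname{res}(x,q)\le2\sum_lx_lr_l\le2n\,x_iu_i. \tag{7}$$

The entries of $\tilde P$ are at most $2$, so $\max_lx_l\ge|q|/(2mn)$. The choice of $i$ gives

$$x_i\ge x_iu_i\ge\alpha|q|^{3/4},\qquad\alpha=1/(2mn). \tag{8}$$

Put $\delta=\min\{1/(4\kappa n),\ \min_lC_l/(4A)\}$, and suppose that $r_i\le\delta$. Then the query is productive. If it were not, $D_i$ would supply at most $2\delta x_i$ to each unfinished group in the optimistic LP. Buying these amounts at the prices $a_j$ would cost at most $2\delta Ax_i<C_ix_i$, contradicting optimality. If also $|q|\ge\delta^{-4}$, then $u_i\le\delta$, and (7) and (8) show that the query is $\alpha$-safe.

Among the first $M$ rounds, at most $n(1+2\delta^{-2}\ln M)$ choose a source with $r_i>\delta$. Let $\tau$ be the total number of rounds, and put $\tau_M=\min\{\tau,M\}$. Counting productive queries and applying Jensen's inequality gives

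$$\mathbb E\tau_M\le Q/p_{\min}+3nm+n(1+2\delta^{-2}\ln\mathbb E\tau_M).$$

So $\mathbb E\tau_M=O(Q)$ uniformly in $M$, and $\mathbb E\tau=O(Q)$. The expected number of queries that are not $\alpha$-safe is then at most

$$3nm+n(1+2\delta^{-2}\ln\mathbb E\tau)+\delta^{-4}/p_{\min}=O(\log Q).$$

Lemmas 6 and 1 give the upper bound.

The lower bound is the standard two-point argument. Take one requested group and two unit-cost sources, with success probabilities $(1/2,1/4)$ or $(1/2,3/4)$. In both instances $F=H$. Let $R$ and $R'$ be the excess costs of a policy, and let $V$ count the queries to $D_2$ among the first $Q$. Lemma 1 gives $R\ge\mathbb EV/2$ and $R'\ge\mathbb E'(Q-V)/3$.

The Kullback–Leibler divergence between the two laws of the first $Q$ rounds is $\frac12\ln3\cdot\mathbb EV\le R\ln3$. The Bretagnolle–Huber inequality [7, Theorem 14.2] states that $\Pr[\mathcal E]+\Pr'[\mathcal E^c]\ge\frac12e^{-\mathrm{KL}}$ for every event $\mathcal E$. With $\mathcal E=\{V\ge Q/2\}$, it gives $R+R'\ge Q\,3^{-R}/12$. Hence $\max\{R,R'\}=\Omega(\log Q)$. ∎

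## 5 Related work

**Coupon Collection and Stochastic Covering** Representing collection times by independent Gamma variables goes back to Newman and Shepp [8]. DT is a case of stochastic covering [9], for which the adaptive greedy algorithm has ratio $O(\log Q)$ [10]. Crutchfield et al. [11] study unreliable machines through hidden exponential job sizes and a hindsight optimum, which is the closest precedent for $H$. Their ratio is doubly logarithmic in the smaller of the numbers of jobs and machines. These ratios do not tend to one as requirements grow.

**Tools Behind Theorem 1** With one source, $B^*$ is the bound of Lai and Robbins [12] on an expected maximum. Formula (4) is an ex ante relaxation of the kind used for prophet inequalities [13]. Lemma 3 applies randomized rounding [3] to a dual solution, with the rounding driven by the variables $X_j$. Counting the constraints that determine an optimum, as in Lemma 4, is the idea behind the sampling lemma [14].

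**Re-solving** Jasin and Kumar [15] obtain constant loss by re-solving a nondegenerate LP. Following the largest LP coordinate, and charging only the steps that disagree with hindsight, are ideas of Vera and Banerjee [16] and Vera, Banerjee and Gurvich [17]. Li, Wang and Zhang [18] recently proved constant regret under multinomial logit choice without nondegeneracy, using a Gaussian-smoothed benchmark and a specific tie-break. They also observe that it suffices to identify an action with a large share in a suitable optimal solution. Theorem 3 belongs to this line of work. The ingredient specific to DT is the exact identity of Lemma 1, under which every optimal LP solution works.

**Bandits with Knapsacks** The optimistic LP in PlanUCB follows Agrawal and Devanur [19]. The logarithmic bounds in [20, 21] concern packing constraints and require nondegeneracy-type or best-arm conditions. Theorem 4 needs no such condition for DT.

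## 6 Extensions

**Uneven Counts** A few small counts need not weaken Theorem 1. Fix $0<\varepsilon\le1$ and run the proof of Lemma 3 with $\ell=\ln(\varepsilon^{-2}\ln(en))$. The first inequality in (5) gives $\mathbb E\rho+\theta\le1+3\varepsilon$. Since $y\in Y$, we have $\sum_jy_j\Delta_j(\ell)\le L(\Delta_1(\ell),\dots,\Delta_m(\ell))$. By (4), (6) and Lemma 2(a),

$$B^*\le(1+3\varepsilon)F(\mathcal Q)+L\big(\Delta_1(\ell),\dots,\Delta_m(\ell)\big).$$

The additive loss is the LP cost of $\sqrt{2Q_j\ell}+\ell$ extra tuples per group.

**Other Finishing Rules** The analysis of BatchColl uses only the bound $\sum_ja_jq_j$ for its second phase. It therefore holds with the CoupColl rule of [1, 2] in place of RatioColl.

## 7 Conclusions

One well-chosen batch followed by RatioColl is asymptotically optimal for DT once the counts outgrow $\ln\ln n$, whatever the number of groups. For fixed sources, the optimum can be reached within a constant when the distributions are known, and within a logarithmic term when they are not.

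Theorem 2 limits what can be proved against hindsight. It is not a hardness result, and another efficient policy might approach $F$ faster. Our analysis also does not cover sources in which duplicates are significant.
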